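# Convergence of the Tatonnement in a Closed Economy Is Undecidable under Every Damping Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far damping can repair the price adjustment process in the *Simple Closed Model* (SCM) of Deshpande and Sohoni. Their tatonnement alternates between a production program, which sets wages, and a Fisher market, which sets prices. We let round $t$ move all prices a common fraction $\theta_t\in[0,1]$ of the way to the new Fisher prices, where the schedule $(\theta_t)$ is any sequence with divergent sum. We construct one economy with positive rational data, whose equilibrium prices and wages are unique up to scale, and a starting price vector for each input of a universal machine. If the machine halts, every schedule leads to the equilibrium. If it does not, every schedule stays a fixed distance away. Thus convergence is undecidable, and its duration has no computable bound even under the best schedule. This economy is not in general position. We also prove a weaker result that covers general position: on an open set of nine-class economies and an open set of starting prices, no schedule converges.

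## 1 Introduction

A change in consumer preferences is expected to reach wages through a chain of adjustments. New prices lead to new wages, which are spent and lead to newer prices. A comparison of equilibria describes the outcome only if this chain settles down.

This paper studies the chain in the SCM model of Deshpande and Sohoni [8]. The production side of the model takes prices and determines output and wages by a linear program. The consumption side takes output and wages and determines prices by a Fisher market. Their *tatonnement* runs the two sides in turn. They give an example in which it cycles, and they close by calling for a stronger process. The standard remedy for cycling is damping, in which prices move only part of the way in each round. Small constant steps, averaging of all past Fisher prices, and line searches between the old and the new prices are all of this form.

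We show that damping gives neither convergence nor a test for convergence. Call a sequence of step sizes in $[0,1]$ with divergent sum, applied to all goods alike, a *schedule*. In Theorem 5.4 we construct a single rational economy in which the damped tatonnement carries out the same computation under every schedule. From suitable starting prices, it converges exactly when a universal machine halts. The equilibrium prices of this economy are unique up to scale and explicitly known, and in every round of these runs all goods are produced and all classes are employed. The economy is not in general position, as [8] assumes for its structure theorems. Theorem 6.1 shows that the failure of all schedules also occurs in general position.

Negative results on price adjustment go back to Scarf's unstable economies [16]. Saari [15] studied the obstacles to general iterative mechanisms. Papadimitriou and Yannakakis [14] proved that no mechanism which observes only prices and excess demands is always fast. More recently, Chaudhury, Kroer, Mehta and Nan [7] gave a market with chores in which the naive tatonnement diverges for all step sizes. Our Theorem 6.1 is an example of this kind for the SCM. These results show that a process can fail or be slow, while Theorem 5.4 shows that its failure cannot be recognized by any algorithm.

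In the theory of computation, many dynamical systems are known to simulate Turing machines. Siegelmann and Sontag [17] did this for iterated saturated linear maps, and Bournez, Cohen and Wurm [5] for iterated networks of width four. Blondel, Bournez, Koiran and Tsitsiklis [4] proved that global properties of saturated linear systems are undecidable. In continuous time, there are the Hopfield nets of Šíma and Orponen [18] for bounded space, the piecewise linear flows of Baeumer and Kresin [2], and the replicator dynamics of Andrade, Frongillo and Piliouras [1]. Each construction is made for one way of measuring time. For instance, the discretization in [1] simulates a bounded number of machine steps, with a step size that depends on the bound. We know of no earlier construction in which one map on a bounded set performs an unbounded computation under all schedules at once. Theorem 4.3 provides such a map.

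We borrow several ideas. Two registers that are updated alternately under a clock appear in Branicky [6], and with inexact updates in Graça, Campagnolo and Buescu [10]. Storing a counter in an exponent, and replacing constants by an extra coordinate, are standard devices in this literature; see [3, 4]. Our clock slows down from cycle to cycle, as do the cycles of May and Leonard [12]. Damped iteration itself goes back to Mann [11].

Section 2 recalls the model. Section 3 shows that a round of the tatonnement can evaluate any one-layer saturated linear network exactly. Section 4 builds a network that runs a counter machine under every schedule, and Section 5 combines the two. Section 6 treats economies in general position, and Section 7 concludes. Two elementary lemmas are proved in the appendices.

## 2 The SCM model and its tatonnement

### 2.1 Notation and assumptions

An economy $(T,Y,U)$ has $m$ labor classes and $n$ goods.

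- $T_{ij}$ is the labor of class $i$ needed for one unit of good $j$.
- $Y_i$ is the labor available in class $i$.
- $u_{ij}$ is the utility of one unit of good $j$ to class $i$. Utilities are linear.

All our economies have $m=n$ and positive entries. Prices $p$ and wages $w$ are row vectors, and production $q$ is a column vector. We write $\bar p$ for the mean of the entries of $p$, $\mathbf 1$ for the all-ones vector, and $|\cdot|$ for the Euclidean norm. The functions
$$t^+=\max(t,0),\qquad [t]_\alpha^\beta=\min(\max(t,\alpha),\beta),\qquad \sigma(t)=[t]_{-1}^{1}$$
act on vectors coordinatewise.

### 2.2 Production, consumption and equilibrium

Given prices $p>0$, the production side chooses optimal solutions $q$ and $w$ of the dual programs
$$\max\{pq:\ Tq\le Y,\ q\ge0\},\qquad \min\{wY:\ wT\ge p,\ w\ge 0\}.\tag{1}$$

Given $(q,w)$, the consumption side is the Fisher market with supplies $q_j$ and budgets $w_iY_i$. Prices $p>0$ and an allocation $X$ solve it if all goods are sold, all budgets are spent, and each class $i$ buys only goods that attain its *bang per buck* $bb_i=\max_j u_{ij}/p_j$. The prices of the produced goods are uniquely determined [9].

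A tuple $(p,q,w,X)$ that satisfies both sides is an *SM equilibrium*. Scaling $p$ and $w$ together only changes the unit of money.

### 2.3 The damped tatonnement

A *round* [8, Appendix A.3] starts from $p$, solves (1), and then solves the Fisher market on the produced goods. It returns the prices
$$\Phi(p)_j=\max_{i:\,w_i>0}\ u_{ij}/bb_i ,\tag{2}$$
where $bb_i$ is the bang per buck in that market. For a produced good, (2) is its Fisher price. For any other good, it is the price assigned in [8]. Ties in (1) may be broken arbitrarily. A round commutes with scaling, and it conserves money: $\Phi(p)q=wY=pq$.

**Definition 2.1.** A *schedule* is a sequence $\theta_0,\theta_1,\ldots\in[0,1]$ with $\sum_t\theta_t=\infty$. A *damped orbit* of a map $F$ is a sequence
$$y^{t+1}=(1-\theta_t)\,y^t+\theta_t\,F(y^t),$$
where $(\theta_t)$ is a schedule. A *damped tatonnement* is a damped orbit of $\Phi$.

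The process of [8] is the *undamped* case $\theta_t\equiv1$. Since our statements hold for all schedules, they also cover schedules that are chosen adaptively or at random.

We call $F(y^t)$ the *target* in round $t$. The *weight* of a set of rounds is the sum of their step sizes. We use two facts repeatedly.

- **(D1)** Over rounds of weight $\tau$, the distance from a variable to a constant target is multiplied by $\prod(1-\theta_t)\le e^{-\tau}$.
- **(D2)** If the targets of a variable converge, the variable converges to the same limit. In particular, the limit of a damped orbit of a continuous map is a fixed point.

For (D2), note that $y^t$ is a convex combination of any earlier $y^{t_0}$ and the targets since then, and that the coefficient of $y^{t_0}$ tends to zero.

## 3 Threshold maps as SCM instances

In this section, we build an economy whose tatonnement follows a prescribed map.

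### 3.1 Threshold maps

A *threshold map* with $r$ units is a map $F:\mathbb R^d\to\mathbb R^d$ of the form
$$F(y)=C\,\sigma(Ay+b),\qquad A\in\mathbb Q^{r\times d},\quad b\in\mathbb Q^r,\quad C\in\mathbb Q^{d\times r}.$$
All constants in our constructions are rational. A constant is a multiple of $\sigma(1)$, and $[t]_\alpha^\beta$ is obtained from $\sigma$ by shifting and rescaling. Hence a map is a threshold map if its coordinates are linear combinations of constants and terms $[\ell(y)]_\alpha^\beta$ with $\ell$ affine. On a bounded set, both $\ell$ and $\ell^+$ agree with terms of this kind.

### 3.2 The economy

Fix a threshold map $F$ and parameters $\delta\in(0,1]$ and $\epsilon\in(0,1/4]$. Classes and goods are both indexed by $S\cup D$, where
$$S=\{\pm1,\ldots,\pm r\},\qquad D=\{0\}\cup\{j':j\in S\}.$$
Thus $m=n=4r+1$. We call the indices in $S$ *signals* and those in $D$ *buffers*. For a vector $e\in\mathbb R^r$, we put $e_{-i}=-e_i$. For a price vector $p$, we define $\chi(p)\in\mathbb R^r$ by $\chi(p)_i=(p_i-p_{-i})/2$.

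- **Labor.** $Y=\mathbf 1$.
- **Utilities.** Every class values every buffer good at $1$. Signal good $j$ is valued at $1+\epsilon$ by class $j$ and at $1-\epsilon$ by all other classes.
- **Technology.** $T$ is the matrix of the linear map $w\mapsto p=wT$ defined by $\bar p=\bar w$ and, for all $j\in S$,
$$p_j-p_0=\delta\,(w_{j'}-w_0),\tag{3}$$
$$p_{j'}-p_0=\delta\,\big(w_j-(1+\epsilon b_j)\bar w-(AC\chi(p))_j\big).\tag{4}$$

Equation (3) determines $\chi(p)$, so these equations do determine $p$.

Next, we define the polytope
$$K=\{p:\ \bar p=1,\quad p_k=p_0\ \ (k\in D),\quad |p_j-p_0|\le\epsilon p_0\ \ (j\in S)\}.$$
We pass from prices to states of $F$ by the linear map $\Lambda p=C\chi(p)/\epsilon$. In the other direction, we define $P:\mathbb R^d\to K$ by
$$P(y)_k=1\ \ (k\in D),\qquad P(y)_j=1+\epsilon\,\sigma\big((Ay+b)_j\big)\ \ (j\in S).$$
Since $\sigma$ is odd, $P(y)$ has mean $1$ and $\Lambda P(y)=F(y)$.

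### 3.3 The equivalence of the dynamics

**Proposition 3.1.** *One can compute rational $\delta$ and $\epsilon$ for which $T$ is positive and the following holds. For every $p\in K$, the programs (1) have the unique solutions $q=\mathbf 1$ and $w=pT^{-1}$. All these wages lie in $[1/2,3/2]$, and*
$$w_j=1+\epsilon\,(A\Lambda p+b)_j\qquad(j\in S).\tag{5}$$

*Proof.* The implied constants below are computable from $A,b,C$. By (3) and (4), every difference $p_k-p_0$ is $O(\delta)\|w\|_\infty$, uniformly in $\epsilon$. Taking $w$ to be a unit vector shows that every entry of $T$ is $1/m+O(\delta)$. Fix $\delta$ so that $T$ is positive for all $\epsilon$. The identity $\bar p=\bar w$ says that $T\mathbf 1=\mathbf 1$.

The matrix $T$ is invertible. Indeed, $p$ gives $\bar w$, then (4) gives the signal wages, then (3) gives the differences $w_{j'}-w_0$, and finally the mean gives $w_0$.

Let $p\in K$. The left side of (4) vanishes, which gives (5). The signal wages therefore have mean $1$, and hence so do the buffer wages. Since $p_0\le 4/3$, we have $\chi(p)=O(\epsilon)$ and $w_{j'}-w_0=O(\epsilon/\delta)$. So all wages are $1+O(\epsilon/\delta)$. Fix $\epsilon$ so that they lie in $[1/2,3/2]$.

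Now $q=\mathbf 1$ and $w$ are feasible in (1) and have equal values, so both are optimal. Both are positive, so complementary slackness forces every optimal pair to satisfy $Tq=Y$ and $wT=p$. This gives uniqueness. ∎

**Proposition 3.2.** *For every $p\in K$, we have $\Phi(p)=P(\Lambda p)$.*

*Proof.* Put $e=A\Lambda p+b$ and $p'=P(\Lambda p)$. All supplies are $1$. Signal class $j$ has budget $1+\epsilon e_j$, and its own good costs $p'_j=1+\epsilon\sigma(e_j)$.

At the prices $p'$, a buffer good gives every class one unit of utility per unit of money. Signal good $j$ gives at least one to class $j$, and at most one to every other class. We clear good $j$ as follows.

- If $|e_j|\le1$, class $j$ buys all of it and has no money left.
- If $e_j>1$, class $j$ buys all of it and has money left. Here $p'_j=1+\epsilon$, so the buffer goods are also optimal for class $j$.
- If $e_j<-1$, class $j$ spends its whole budget on it. Here $p'_j=1-\epsilon$, so the good is also optimal for the buffer class $j'$, which buys the remainder. This costs $p'_j-w_j\le1/2\le w_{j'}$.

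All remaining money is held by classes for which every buffer good is optimal. The total budget and the total value of the goods both equal $m$. Hence the remaining money buys exactly the buffer goods. So $p'$ solves the Fisher market, and its prices are unique. ∎

**Theorem 3.3.** *Let $F$ be a threshold map with $r$ units. The economy above has $4r+1$ classes and goods, positive rational data, and the following properties.*

*(a) Every round, from any positive prices, ends at a positive multiple of a point of $K$.*

*(b) A damped tatonnement that starts in $K$ stays in $K$, and $y^t=\Lambda p^t$ is a damped orbit of $F$ with the same schedule. If $y^t\to y$, then $p^t\to P(y)$.*

*(c) For each $e\in[-1,1]^r$, the prices $p_k=1$ on $D$ and $p_j=1+\epsilon e_j$ on $S$ lie in $K$ and satisfy $\Lambda p=Ce$.*

*(d) The equilibrium price vectors of mean $1$ are exactly the vectors $p=P(y)$ with $F(y)=y$. Each has $q=\mathbf 1$ and $w=pT^{-1}$.*

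*Proof.* By (2), all buffer goods receive the price $\max_{i:w_i>0}1/bb_i$. Each signal good receives between $1-\epsilon$ and $1+\epsilon$ times this price. This proves (a). Part (b) follows from Proposition 3.2, the convexity of $K$, the identity $\Lambda P=F$, and (D2). Part (c) is immediate.

For (d), suppose first that $F(y)=y$. Then $p=P(y)$ has $\Lambda p=y$, so $\Phi(p)=p$. All goods are produced, so $p$ belongs to an equilibrium.

Conversely, take an equilibrium $(p,q,w,X)$ and put $p'_j=\max_{i:w_i>0}u_{ij}/bb_i$. Then $p'\le p$, with equality on the produced goods. Hence $wT\ge p'$ and $p'q=pq=wY$, so $(q,w)$ also solves (1) at $p'$. As in (a), we may scale so that $p'\in K$. Proposition 3.1 now gives $q=\mathbf 1$, and therefore $p=p'$ and $w=pT^{-1}$. Thus $p=\Phi(p)=P(\Lambda p)$, and $\Lambda p$ is a fixed point of $F$. ∎

For the undamped process, this already has a consequence. Blondel et al. [4] prove that no algorithm decides, given a rational square matrix $A$, whether every trajectory of $y\mapsto\sigma(Ay)$ reaches $0$.

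**Corollary 3.4.** *Given a positive rational economy in which equal prices are equilibrium prices, it is undecidable whether the undamped tatonnement reaches equal prices from every start.*

*Proof.* Apply Theorem 3.3 to $F(y)=\sigma(Ay)$, and note that $P(0)=\mathbf 1$ and $\Lambda\mathbf 1=0$. If every trajectory of $F$ reaches $0$, then every run reaches equal prices, by (a) and Proposition 3.2. If some trajectory does not, it lies in $[-1,1]^r$ after one step. Then (c) gives a run that never reaches equal prices. ∎

### 3.4 Illustration

Take $F(y)=\sigma(-2y)$ on the real line. The economy has five classes, and equal prices are its only equilibrium prices. Start from the prices in (c) with $e=1$, at which good $1$ is dear. By (5), class $1$ then earns little, so good $1$ is cheap in the next round. The undamped process alternates between $y=1$ and $y=-1$ forever.

With $\theta_t\equiv1/2$, we have instead $|y^{t+1}|\le|y^t|/2$, and prices converge from every start in $K$. So damping does cure some cycles. In particular, an undamped simulation of a machine need not survive it.

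## 4 A counter machine for every schedule

In this section, we construct a threshold map whose damped orbits all perform the same computation. A damped variable need never reach its target, so every operation leaves an error. We drive the computation with a clock that moves in proportion to the step size, and therefore measures weight. We then slow this clock in every cycle, so that the errors remain harmless forever.

### 4.1 Encoding the machine

A *two-counter machine* $\mathcal M$ has configurations $(\nu_0,\nu_1,\nu_2)$, with a state $\nu_0\in\{0,\ldots,N\}$ and counters $\nu_1,\nu_2\in\mathbb N$. The state, together with the pattern of zero counters, determines the next state and the changes $\Delta_1,\Delta_2\in\{-1,0,1\}$ to the counters. A zero counter is never decreased. On input $a$, the machine starts at $(1,a,0)$. It *halts* if it reaches state $0$, after which its configuration stays fixed. There is a machine whose set of halting inputs is undecidable [13, Chapter 14].

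We encode a configuration by points near $(\nu_0,2^{-\nu_1},2^{-\nu_2})$. To each state $\nu_0$ and each pattern of zero counters, we assign the box
$$Q=[\nu_0-\tfrac14,\ \nu_0+\tfrac14]\times I_1\times I_2 .$$
Here $I_i=[3/4,5/4]$ if counter $i$ is zero, and $I_i=[0,5/8]$ otherwise. These boxes are disjoint. On $Q$, a step of $\mathcal M$ is the affine map
$$G^Q(x)=(\text{next state},\ 2^{-\Delta_1}x_1,\ 2^{-\Delta_2}x_2).$$
For a large enough constant $\beta$, the map with coordinates
$$G_i(x)=\max_Q\big(G_i^Q(x)-\beta\operatorname{dist}_\infty(x,Q)\big)$$
agrees with $G^Q$ on every $Q$.

The map $G$ is built from affine operations and maxima, and it is nonnegative on the boxes. Using $\max(t,t')=t'+(t-t')^+$, we can therefore evaluate it on the boxes by a sequence of *nodes*
$$h_i=[\ell_i(x,h_1,\ldots,h_{i-1})]_0^M\qquad(i=1,\ldots,H).$$
The $\ell_i$ are affine, and the last three nodes, written $h_{\rm out}$, equal $G(x)$. The constant $M\ge N+2$ is chosen to exceed every value that a node takes on the boxes. Let $L\ge1$ bound the sum of the absolute values of the coefficients of each $\ell_i$.

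### 4.2 The map

We use the *gate* $\Gamma(e,\zeta)=(e+\zeta)^+-\zeta^+$. It equals $\lambda e$ for some $\lambda\in[0,1]$. It equals $e$ if $\zeta\ge|e|$, and $0$ if $\zeta\le-|e|$.

The variables are a register $x=(x_0,x_1,x_2)$, a second register $v\in\mathbb R^3$, the nodes $h$, a clock $c$, a switch $s$, and two speeds $\rho,\rho'$. The map $F$ assigns the following targets, with gates applied coordinatewise.

| Variable | Target |
|---|---|
| $h_i$ | $[\ell_i(x,h_1,\ldots,h_{i-1})]_0^M$ |
| $v$ | $v+\Gamma(h_{\rm out}-v,\ M(c-1))$ |
| $\rho'$ | $\rho'+\Gamma(\rho/2-\rho',\ M(c-1))$ |
| $x$ | $x+\Gamma(v-x,\ M(-c-1))$ |
| $\rho$ | $\rho+\Gamma(\rho'-\rho,\ M(-c-1))$ |
| $c$ | $c+(s+\rho)^+-(s-\rho)^+-\rho$ |
| $s$ | $\sigma(10s-c)$ |

For $\rho>0$, the target of the clock is $c+[s]_{-\rho}^{\rho}$.

Put $\kappa=2M(2L)^{H+3}$. For an input $a$, let $Z_a$ be the open set of states that satisfy
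$$|x_0-1|<\tfrac14,\qquad |2^ax_1-1|<\tfrac18,\qquad |x_2-1|<\tfrac18,\qquad v_i,h_i\in(0,M),$$
$$0<c<1,\qquad \tfrac12<s<1,\qquad \rho/2<\rho'<\rho<2^{-a-6}/\kappa .$$

Consider any damped orbit that starts in $Z_a$. We claim that it always satisfies
$$x_i,v_i,h_i\in[0,M],\qquad |s|\le1,\qquad 0<\rho/2\le\rho'\le\rho\le\tfrac1{20}.\tag{6}$$
Indeed, under (6) the first argument of every gate is at most $M$ in absolute value. So a round of step size $\theta$ acts as follows.

- If $c\ge0$, then $x$ and $\rho$ do not move. Each coordinate of $(v,\rho')$ moves a fraction in $[0,\theta]$ of the way to $(h_{\rm out},\rho/2)$. The fraction is $\theta$ if $c\ge2$.
- If $c<0$, then $v$ and $\rho'$ do not move. Each coordinate of $(x,\rho)$ moves a fraction in $[0,\theta]$ of the way to $(v,\rho')$. The fraction is $\theta$ if $c\le-2$.

In both cases (6) is preserved, and $\rho$ does not increase.

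### 4.3 The simulation

A maximal block of rounds that start with $c\ge0$ is a *computing phase*. A maximal block of rounds that start with $c<0$ is a *copying phase*.

**Lemma 4.1.** *Along every damped orbit from $Z_a$, all phases are finite and $|c|\le12$. In a phase that begins with speed $\rho$, the rounds that start with $|c|\ge2$ have weight at least $1/\rho$.*

*Proof.* See Appendix A. ∎

Let $x^{(k)}$ and $\rho_k$ be the values of $x$ and $\rho$ during the $k$-th computing phase, for $k=0,1,\ldots$ The copying phase that follows also begins with speed $\rho_k$.

**Lemma 4.2.** *We have $1/\rho_{k+1}\ge1/\rho_k+10$. If $x^{(k)}$ lies in one of the boxes, then*
$$\|x^{(k+1)}-G(x^{(k)})\|_\infty\le\kappa\,e^{-1/(2\rho_k)} .$$

*Proof.* By Lemma 4.1 and (D1), the computing phase ends with $\rho'-\rho_k/2\le e^{-20}\rho_k/2$. Likewise, the copying phase ends with $\rho-\rho'\le e^{-20}\rho_k/2$. Hence $\rho_{k+1}\le\frac23\rho_k$. Since $1/\rho_k\ge20$, the first claim follows.

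During the computing phase, $x=x^{(k)}$ is constant. Regard the coordinates of $v$ as three more nodes $h_{H+1},h_{H+2},h_{H+3}$, which copy $h_{\rm out}$. Let $h_i^*$ be the correct value of node $i$ on the input $x^{(k)}$, and put
$$E=\max_{i\le H+3}\ (2L)^{-i}\,|h_i-h_i^*| .$$
Node $i$ depends only on earlier nodes. So it moves toward a value that is within $L(2L)^{i-1}E=\frac12(2L)^iE$ of $h_i^*$.

It follows that $E$ never increases during the phase. In a round with $c\ge2$, every node moves the full fraction $\theta$, and $E$ is multiplied by at most $1-\theta/2$. Initially $E\le M$. By Lemma 4.1, the phase ends with
$$\|v-G(x^{(k)})\|_\infty\le M(2L)^{H+3}e^{-1/(2\rho_k)} .$$
During the copying phase, $v$ is constant, and the phase ends with $\|x-v\|_\infty\le Me^{-1/\rho_k}$. Adding the two bounds proves the second claim. ∎

**Theorem 4.3.** *For every two-counter machine $\mathcal M$, there are a threshold map $F$ and a bounded box $\mathcal B$ with the following properties. For every input $a$, every damped orbit of $F$ from $Z_a$ stays in $\mathcal B$. If $\mathcal M$ does not halt on $a$, then $x_0\ge3/4$ in all rounds. If it halts, then $x_0\le1/4$ from some round on.*

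*Proof.* We first work with the map in the table. By Lemma 4.2, the inequality $e^{-t}\le1/t$, and the definition of $Z_a$,
$$\kappa e^{-1/(2\rho_k)}\le\kappa e^{-1/(2\rho_0)}e^{-5k}\le2\kappa\rho_0\,4^{-k}\le2^{-a-2k-5}.\tag{7}$$

Let $\nu^{(k)}$ be the configuration of $\mathcal M$ after $k$ steps. We claim that
$$|x_0^{(k)}-\nu_0^{(k)}|\le\tfrac14,\qquad \big|2^{\nu_i^{(k)}}x_i^{(k)}-1\big|\le\tfrac14-2^{-k-3}\quad(i=1,2).\tag{8}$$
This holds for $k=0$. If it holds for $k$, then $x^{(k)}$ lies in the box of $\nu^{(k)}$. Therefore $G_0(x^{(k)})=\nu_0^{(k+1)}$, and
$$2^{\nu_i^{(k+1)}}G_i(x^{(k)})=2^{\nu_i^{(k)}}x_i^{(k)}\qquad(i=1,2).$$
The first part of (8) for $k+1$ now follows from Lemma 4.2 and (7). For the second part, note that $\nu_i^{(k+1)}\le a+k+1$. So the relative error grows by at most $2^{a+k+1}\cdot2^{-a-2k-5}=2^{-k-4}$. This proves (8) for all $k$.

In a copying phase, $x_0$ moves monotonically from $x_0^{(k)}$ to $x_0^{(k+1)}$. The statements about $x_0$ therefore follow from (8).

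Finally, (6) and Lemma 4.1 confine all these orbits to a box $\mathcal B$ that depends on neither $a$ nor the schedule. By Section 3.1, the map in the table agrees on $\mathcal B$ with a threshold map, which we take as $F$. ∎

## 5 Undecidability of convergence to SM equilibrium

The map of Section 4 has many fixed points, since its clock stops when $\rho=0$. In this section, we enclose it in a larger map with a single fixed point, which is approached exactly when the machine halts.

### 5.1 An oscillator and a flag

Define a map of the plane by
$$\Omega(\xi)=\big(\sigma(2\xi_1-2\xi_2),\ \sigma(2\xi_1+2\xi_2)\big).$$

**Lemma 5.1.** *The origin is the only fixed point of $\Omega$. Moreover, there is a rational $\mu\in(0,1/3]$ with the following property. If $\|\xi\|_\infty\le2$, $|\xi|\ge\mu$ and $|\xi'-\Omega(\xi)|\le\mu$, then every point of the segment from $\xi$ to $\xi'$ has norm at least $\mu$.*

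*Proof.* See Appendix B. ∎

Let $F(y)=C\sigma(Ay+b)$ and $\mathcal B$ be as in Theorem 4.3. Choose $R\ge6$ such that $\|Ay+b\|_\infty+1\le R$ on $\mathcal B$, and put $\psi(t)=[t]_0^R$.

The new variables are a scale $z$, a scaled copy $\tilde y$ of the state of $F$, an oscillator $\xi\in\mathbb R^2$, a guard $g$, and a flag $f$. We write $\tilde x_0$ for the coordinate of $\tilde y$ that corresponds to $x_0$, and we abbreviate $\omega=A\tilde y+zb$. The following targets define a threshold map $\widehat F$.

| Variable | Target |
|---|---|
| $z$ | $\frac12\big(\psi(z+1-4f)-\psi(1-4f)\big)$ |
| $\tilde y$ | $\frac12\,C\big(\psi(\omega+z\mathbf 1)-\psi(\omega-z\mathbf 1)-\psi(z)\mathbf 1\big)$ |
| $\xi$ | $\big(\sigma(2\xi_1-2\xi_2+20f),\ \sigma(2\xi_1+2\xi_2+20f)\big)$ |
| $g$ | $\mu-\sum_{i=1}^2\big([\xi_i]_0^1+[-\xi_i]_0^1\big)$ |
| $f$ | $[2f]_0^1+[z/2-\tilde x_0]_0^1+[g]_0^1$ |

The machine runs at the shrinking scale $z$, which removes its fixed points. Halting makes the flag positive, and the flag then grows and stops the oscillator. The guard raises the flag if the oscillator rests at its center, which removes the last unwanted fixed point.

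Since $\psi$ is monotone and $1$-Lipschitz, the following holds at every state:
$$\text{the target of $z$ lies between $0$ and $z/2$, and the target of $\tilde y$ is $O(|z|)$.}\tag{9}$$

**Proposition 5.2.** *The only fixed point of $\widehat F$ is*
$$y^*:\qquad z=0,\quad\tilde y=0,\quad\xi=(1,1),\quad g=\mu-2,\quad f=1 .$$
*Every damped orbit that visits a state with $f>0$, $|z|\le1$ and $\|\xi\|_\infty\le2$ converges to $y^*$. If it is undamped, it reaches $y^*$ in finitely many rounds.*

*Proof.* Substitution shows that $y^*$ is fixed. At any fixed point, (9) gives $z=0$ and $\tilde y=0$, so $f=[2f]_0^1+[g]_0^1\ge0$.

Suppose that $f=0$. Then $\xi=0$ by Lemma 5.1, so $g=\mu$ and $f\ge\mu$, a contradiction. Hence $f>0$, and $f\ge\min(2f,1)$ forces $f\ge1$. Since $\xi\in[-1,1]^2$, we obtain in turn $\xi=(1,1)$, $g=\mu-2$ and $f=1$.

For the second statement, note that the conditions $|z|\le1$ and $\|\xi\|_\infty\le2$ are preserved. The target of $f$ is at least $\min(2f,1)$. So while $0<f<1/2$, each round multiplies $f$ by at least $1+\theta_t$. Thus $f$ eventually reaches $1/2$, and it never falls below $1/2$ again.

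From then on, the targets of $z$ and $\xi$ are $0$ and $(1,1)$. Apply (D2) first to $z$ and $\xi$, then to $\tilde y$ and $g$, and finally to $f$. This gives convergence to $y^*$. In the undamped case, each of these three stages takes one round. ∎

For an input $a$, let $\widehat Z_a$ be the open set given by
$$0<z<1,\qquad\tilde y/z\in Z_a,\qquad\xi\in(\tfrac12,1)^2,\qquad-1<g<0,\qquad-\mu/30<f<0 .$$

**Proposition 5.3.** *Along any damped orbit of $\widehat F$ from $\widehat Z_a$, the flag becomes positive if and only if $\mathcal M$ halts on $a$.*

*Proof.* The orbit always has $0\le z\le1$, $\xi\in[-1,1]^2$ and $f>-\mu/30$, because the targets satisfy these bounds.

Consider a round in which $f\le0$, $z>0$ and $y=\tilde y/z\in\mathcal B$. All arguments of $\psi$ are then at most $R$. So the target of $z$ is $z/2$, and the target of $\tilde y$ is $\frac z2F(y)$. Hence $z^{t+1}=(1-\theta_t/2)z^t>0$, and
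$$y^{t+1}=(1-\theta_t')\,y^t+\theta'_t\,F(y^t),\qquad\text{where}\quad\theta'_t=\frac{\theta_t}{2-\theta_t}.$$
The sequence $(\theta_t')$ is again a schedule, and Theorem 4.3 applies to every schedule. By induction, as long as $f\le0$, the ratio $y^t$ follows a damped orbit of $F$ from $Z_a$ and stays in $\mathcal B$.

Suppose that $\mathcal M$ does not halt. We show by induction that $f\le0$, $g\le0$ and $|\xi|\ge\mu$ in all rounds.

- Since $x_0\ge3/4$, we have $z/2-\tilde x_0<0$. So the target of $f$ is $0$.
- The target of $g$ is $\mu-|\xi_1|-|\xi_2|\le0$.
- The target of $\xi$ is within $20\sqrt2\,|f|\le\mu$ of $\Omega(\xi)$. So Lemma 5.1 preserves $|\xi|\ge\mu$.

Now suppose that $\mathcal M$ halts but $f\le0$ in all rounds. From some round on, $x_0\le1/4$, so the target of $f$ is at least $z/4$. Then
$$\frac{f^{t+1}}{z^{t+1}}\ge(1-\theta'_t)\frac{f^t}{z^t}+\frac{\theta'_t}{2}.$$
This gives $\liminf f^t/z^t\ge1/2$, a contradiction. ∎

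### 5.2 The main theorem

**Theorem 5.4.** *For every two-counter machine $\mathcal M$, there are an economy with positive rational data and $m=n$, a polytope $K$ of price vectors, and a constant $\gamma>0$ with properties 1 and 2 below. For each input $a$, there is also a relatively open set $O_a\subset K$, containing a rational point computable from $a$, with properties 3 and 4.*

1. *Every round ends at a positive multiple of a point of $K$. A damped tatonnement that starts in $K$ stays in $K$, with all goods produced and all classes fully employed at positive wages.*
2. *Up to the unit of money, all SM equilibria have the same prices $p^*\in K$, the same wages and the same production. Under every schedule, $p^*$ attracts all sufficiently close prices in $K$.*
3. *If $\mathcal M$ halts on $a$, then $p^t\to p^*$ from every start in $O_a$ under every schedule. The undamped tatonnement reaches $p^*$ in finitely many rounds.*
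4. *If $\mathcal M$ does not halt on $a$, then from every start in $O_a$ and under every schedule, $\|p^t-p^*\|_\infty\ge\gamma$ for all $t$, and the prices have no limit.*

*Proof.* The sets $\widehat Z_a$ all lie in one cube $[-R',R']^d$. For each coordinate, add to $\widehat F$ a unit $\sigma(0)$ that enters this coordinate with coefficient $R'$. This does not change the map.

Apply Theorem 3.3 to this representation of $\widehat F$. Put $p^*=P(y^*)$ and $O_a=K\cap\Lambda^{-1}(\widehat Z_a)$. A rational point of $\widehat Z_a$ can be written down from $a$. Using only the added units, Theorem 3.3(c) turns it into a rational point of $O_a$.

Property 1 follows from Theorem 3.3(a),(b) and Proposition 3.1. Property 2 follows from Theorem 3.3(b),(d) and Proposition 5.2. Property 3 follows from Propositions 5.3 and 5.2, together with Theorem 3.3(b) and Proposition 3.2.

For property 4, Proposition 5.3 shows that the flag coordinate of $\Lambda p^t$ is at most $0$. The flag coordinate of $\Lambda p^*=y^*$ is $1$. Since $\Lambda$ is a fixed linear map, this gives a rational $\gamma>0$ that is independent of $a$, the start and the schedule. By (D2), a limit of the prices would be a fixed point of $\Phi$ in $K$, and the only such point is $p^*$. ∎

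**Corollary 5.5.** *There is one positive rational economy, with unique equilibrium prices up to scale, for which each of the following questions about a rational start $p^0\in K$ is undecidable:*

- *whether the tatonnement converges under a schedule fixed in advance, whatever that schedule is;*
- *whether it converges under some schedule;*
- *whether it converges under all schedules.*

*Moreover, among the rational starts from which all schedules converge, no computable function of $p^0$ bounds the number of rounds that the best schedule needs to reach $\|p^t-p^*\|_\infty<\gamma$.*

*Proof.* Take a machine whose set of halting inputs is undecidable. At the rational point of $O_a$, each of the three questions is equivalent to halting on $a$.

Suppose that a computable bound $B$ existed. Zero steps are allowed, and every finite sequence of steps extends to a schedule. So $\mathcal M$ would halt on $a$ exactly when some $\theta_0,\ldots,\theta_{B-1}\in[0,1]$ give $\|p^B-p^*\|_\infty<\gamma$. On $K$, the map $\Phi$ is piecewise linear with rational coefficients. The condition is therefore a first-order sentence over the reals, and such sentences are decidable [19]. This is a contradiction. ∎

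## 6 The role of general position

The economy of Theorem 5.4 relies on exact relations among its data. In [8], an economy is in *general position* if its entries are algebraically independent over $\mathbb Q$. In this section, we show that the failure of all schedules survives perturbation. We do not claim that the undecidability does.

**Theorem 6.1.** *There are a nonempty open set of economies with nine classes and nine goods, and a nonempty open set of starting prices, for which the damped tatonnement converges under no schedule. In particular, this occurs for economies in general position.*

*Proof.* Let $\mathcal E$ be the economy of Theorem 3.3 for the map $\Omega$, which has two units and $C$ equal to the identity. On $K$ we have $\|\Lambda p\|_\infty\le4/3$. By Lemma 5.1 and compactness, there is an $\eta\in(0,\mu]$ such that
$$|\Omega(\xi)-\xi|>\eta\qquad\text{whenever }|\xi|\ge\mu\text{ and }\|\xi\|_\infty\le2.\tag{10}$$

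Let $\mathcal E'=(T',Y',U')$ be near $\mathcal E$, and let $p$ be near $K$. Then $q'=T'^{-1}Y'$ and $w=pT'^{-1}$ are positive, so they are the unique solutions of (1). Fisher prices depend continuously on positive data, because they are unique, locally bounded and bounded away from zero, and defined by closed conditions. Hence the round $\Phi'(p)$ of $\mathcal E'$ is jointly continuous in $(\mathcal E',p)$.

We can therefore fix a compact convex neighborhood $V$ of $K$ in $\mathbb R^9$ such that, for all $\mathcal E'$ near $\mathcal E$ and all $p\in V$,
$$\|\Lambda p\|_\infty\le2,\qquad|\Lambda\Phi'(p)-\Omega(\Lambda p)|\le\eta .\tag{11}$$

Put $V'=\{p\in V:\ pq'=9\}$. For $p\in V$, Theorem 3.3(a) and the conservation of money give $\Phi(p)\in\bar pK$. As $\mathcal E'\to\mathcal E$, we have $\Phi'\to\Phi$ uniformly on $V$, and $\bar p\to1$ uniformly on $V'$. So $\Phi'(V')\subset V$ for all $\mathcal E'$ close enough to $\mathcal E$. Conservation of money in $\mathcal E'$ then gives $\Phi'(V')\subset V'$. Since $V'$ is convex, damped orbits that start in it stay in it.

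By Theorem 3.3(c), there is a $p^\circ\in K$ with $\Lambda p^\circ=(1,1)$. Take $\mathcal E'$ close to $\mathcal E$ and a start close to $p^\circ$. After scaling, the start lies in $V'$ and has $|\Lambda p^0|\ge\mu$. By (11) and Lemma 5.1, $|\Lambda p^t|\ge\mu$ for all $t$ and every schedule.

If the prices had a limit $p$, then $\Phi'(p)=p$ by (D2). By (11), the point $\xi=\Lambda p$ would then violate (10). Finally, economies in general position are dense, so the open set contains some. ∎

## 7 Conclusion

This paper shows that the exchange between production and consumption in the SCM can carry out an arbitrary computation, and that no damping schedule disturbs it. On $K$, wages are a linear function of prices, so damping wages in place of prices gives the same runs. Thus, even when a choice of utilities determines unique equilibrium wages, there is no general way to tell whether the tatonnement will arrive at them.

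The result concerns this process and not the computation of equilibria, since the equilibrium of our economy is written down in Proposition 5.2. It shows that a tatonnement which converges in all economies must do more than choose a point on the segment from $p$ to $\Phi(p)$. Rules with momentum, or with a different step size for each good, are not covered here. We have also made no attempt to minimize the number of labor classes, and it would be interesting to know how few suffice for undecidability.

**Keywords:** closed economy, wages, Fisher markets, tatonnement, damping, undecidability

## A Section 4 details

*Proof of Lemma 4.1.* Within a phase, one of $\rho,\rho'$ is constant. So by (6), the speed $\rho$ stays between a positive constant and its value at the start of the phase. A round of step size $\theta$ changes $c$ by at most $\theta\rho\le\theta/20$. It raises $c$ by exactly $\theta\rho$ if $s\ge1/5$, and lowers it by exactly $\theta\rho$ if $s\le-1/5$.

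Consider a phase that begins with $0\le c\le1$ and $s\ge1/2$, as the first one does. It passes through four stages. Each is finite because the schedule has divergent sum.

1. While $c\le4$ and $s\ge1/2$, the target of $s$ is $1$. So $s$ remains at least $1/2$, and $c$ rises until it exceeds $4$. The rounds of this stage that start with $c\ge2$ move the clock by more than $1$. Their weight is therefore at least $1/\rho$, where $\rho$ is the speed at the start of the phase.

2. The clock continues to rise until the first time that $s\le1/5$. If $c$ reaches $11$ before this, the target of $s$ is $-1$ from then on. When the further weight first reaches $1$, it is less than $2$, and (D1) gives $s+1\le2/e$. So the stage ends by that time. In either case, it ends with $4<c\le11+3/20$.

3. While $c\ge3$ and $s\le1/5$, the target of $s$ is $-1$. Continue until the further weight first reaches $1$. In these rounds the clock moves by less than $1/10$, so $3<c<12$ throughout. At the end, $s+1\le\frac{6}{5e}<\frac12$.

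4. While $c\ge0$ and $s\le-1/2$, the target of $s$ is $-1$. So $s$ remains at most $-1/2$, and $c$ falls until it is negative.

The next phase thus begins with $-1\le c<0$ and $s\le-1/2$. The targets of $(c,s)$ are odd functions of $(c,s)$, so the same four stages apply with the signs reversed. They end with $0\le c\le1$ and $s\ge1/2$. The lemma follows by induction. ∎

## B Section 5 details

*Proof of Lemma 5.1.* The map $\Omega$ commutes with the quarter turn $(\xi_1,\xi_2)\mapsto(-\xi_2,\xi_1)$, and its fixed points lie in $[-1,1]^2$.

Suppose that a fixed point lies on the boundary of this square. After quarter turns, we may assume that $\xi_2=1$. Then $\xi_1=\sigma(2\xi_1-2)$ forces $\xi_1=-1$, and so $\xi_2=\sigma(0)=0$, a contradiction. At an interior fixed point, neither coordinate is saturated. Then $\xi_1=2\xi_2$ and $\xi_2=-2\xi_1$, so $\xi=0$.

Next, we show that $\langle\Omega(\xi),\xi\rangle>0$ for $\xi\ne0$. By symmetry, we may assume that $\xi_1,\xi_2\ge0$. Then $\Omega_2(\xi)>0$ and $|\Omega_1(\xi)|\le\Omega_2(\xi)$. If $\xi_1\ge\xi_2$, both terms of the inner product are nonnegative and at least one is positive. If $\xi_1<\xi_2$, the inner product is at least $(\xi_2-\xi_1)\Omega_2(\xi)>0$.

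By compactness, we can choose a rational $\mu\in(0,1/3]$ such that $\langle\Omega(\xi),\xi\rangle\ge2\mu|\xi|$ whenever $|\xi|\ge1/3$ and $\|\xi\|_\infty\le2$. For $|\xi|\le1/3$ there is no saturation, and $\langle\Omega(\xi),\xi\rangle=2|\xi|^2$. So the same inequality holds whenever $|\xi|\ge\mu$ and $\|\xi\|_\infty\le2$.

For such a $\xi$, and for $|\xi'-\Omega(\xi)|\le\mu$, both $\xi$ and $\xi'$ have inner product at least $\mu$ with the unit vector $\xi/|\xi|$. The same is then true of every point of the segment between them. ∎
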